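# The exact error of the vector ε algorithm on affine EM sequences in the complete-data information metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuroda and Sakakihara (2006) accelerate the EM algorithm with Wynn's vector ε algorithm. We ask whether, at a given finite stage, the accelerated value is closer to the maximum likelihood estimate than the last EM iterate used to compute it, and by how much. We answer this for every even column of the ε table when the EM map is affine, the observed information is positive definite, and vector inverses and distances are defined by the complete-data information. The squared error is a ratio of two partition functions of a discrete β = 4 ensemble. It follows that the accelerated value is never worse than the last iterate, and that one more column never increases the error. Up to a multiple, no other scalar product has this property for all models with the given complete-data information. We determine the exact worst-case error factor after $2k$ iterations. For a fixed spectral interval with Chebyshev rate $\rho$, it is asymptotic to $4k(1-\rho^2)\rho^{2k}$. With a stopping safeguard, the worst-case bounds hold to first order for differentiable EM maps near a nondegenerate maximum.

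*Keywords:* Vector ε algorithm; EM algorithm; Monotonicity; Worst-case error; Skew-orthogonal polynomials

## 1. Introduction

The EM algorithm of Dempster et al. (1977) is valued for its monotone behavior, but it is slow when much information is missing. Kuroda and Sakakihara (2006) proposed extrapolating its iterates with the vector ε algorithm of Wynn (1962), and proved acceleration for scalar sequences. Wang et al. (2008) treated vector sequences. Kuroda et al. (2015) restarted EM from the accelerated value when a likelihood test is passed. The acceleration theorems concern the limit of infinitely many iterations. They do not say whether a particular accelerated value is better than the iterate already at hand.

Much is known about the algebra of the vector ε algorithm. McLeod (1971) proved finite termination using Clifford algebras, an approach developed by Roberts (1990). Graves-Morris and Jenkins (1986) expressed the associated Padé denominators by skew-symmetric determinants, which Graves-Morris et al. (1996) reduced to Pfaffians. Chang et al. (2018) related them to integrable lattices through a variant of skew-orthogonal polynomials. Salam and Graves-Morris (2002) showed that the algorithm is a Krylov subspace method on linear problems. Graves-Morris and Saff (1988) obtained asymptotic rates for a fixed column.

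Finite-stage inequalities are known for other methods. Sidi (1988) gave error bounds for polynomial extrapolation and the topological ε algorithm. Brezinski (1971) showed that the scalar ε table of a totally monotone sequence is ordered. The coordinates of an EM sequence need not be monotone, and the vector inverse couples them, so the scalar argument does not apply. We know of no earlier ordering theorem or exact worst-case constant for the vector table.

In this paper, we obtain both by choosing the scalar product in the vector inverse to suit the EM algorithm. Section 2 recalls the ε table, and Section 3 introduces the scalar product. Section 4 gives the exact error of every entry for affine EM maps. From it we derive the ordering of the table, the sharp constants and a local result for nonlinear maps. Section 5 contains examples. The proofs are in the appendices.

## 2. The vector ε algorithm

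Fix a scalar product on $\mathbb R^d$, and write $[v]^{-1}=v/\|v\|^2$ for $v\ne0$. The ε table of a sequence $\{\theta^{(t)}\}_{t\ge0}$ is defined by $\varepsilon^{(t,-1)}=0$, $\varepsilon^{(t,0)}=\theta^{(t)}$ and

$$\varepsilon^{(t,j+1)}=\varepsilon^{(t+1,j-1)}+\left[\varepsilon^{(t+1,j)}-\varepsilon^{(t,j)}\right]^{-1}.\tag{1}$$

The odd columns are auxiliary. The entry $\varepsilon^{(t,2k)}$ estimates the limit from $\theta^{(t)},\dots,\theta^{(t+2k)}$.

Kuroda and Sakakihara (2006) use $\dot\theta^{(t)}=\varepsilon^{(t,2)}$. With $r_0=\theta^{(t+1)}-\theta^{(t)}$ and $r_1=\theta^{(t+2)}-\theta^{(t+1)}$, Eq. (1) gives

$$\dot\theta^{(t)}=\frac{\|r_0\|^2\theta^{(t+2)}-2\langle r_0,r_1\rangle\theta^{(t+1)}+\|r_1\|^2\theta^{(t)}}{\|r_0-r_1\|^2}.\tag{2}$$

## 3. The ε-accelerated EM algorithm in the information metric

Let $M$ be the EM map, and let $\theta^*$ be an interior fixed point with positive definite observed information $I_o$. Let $I_m$ be the missing information and $I_c=I_o+I_m$ the complete-data information. Under the usual regularity conditions, the Jacobian of $M$ at $\theta^*$ is $J=I_c^{-1}I_m$ (Dempster et al., 1977). Hence $J$ has its eigenvalues in $[0,1)$ and is self-adjoint for

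$$\langle u,v\rangle=u^TI_cv.\tag{3}$$

Unless stated otherwise, Eq. (3) defines both the vector inverse and the norm. Using it requires no matrix inversion.

We call the model *affine* if

$$M(\theta)-\theta^*=J(\theta-\theta^*).\tag{4}$$

Normal linear regression with known variance and missing responses is affine. If $H_o$ and $H_m$ are the design matrices of the observed and missing responses and the variance is one, then $I_o=H_o^TH_o$ and $I_m=H_m^TH_m$. Thus every positive definite $I_c$, together with every $J$ that is self-adjoint for Eq. (3) and has spectrum in $[0,1)$, occurs in such a model.

For a general model, let $I_c(\theta)$ be a positive definite matrix that tends to $I_c$ as $\theta\to\theta^*$. Given an order $k\ge1$ and a tolerance $\eta>0$, one cycle from $\theta=\theta^{(0)}$ performs the following steps.

*E- and M-steps:* Compute $\theta^{(t)}=M(\theta^{(t-1)})$ for $t=1,\dots,2k$.

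*ε-acceleration:* Build the table column by column, using the scalar product of $I_c(\theta)$. Stop at the first column $2j<2k$ whose last two entries differ in norm by at most $\eta\|\theta^{(1)}-\theta^{(0)}\|$, and return its last entry. If there is no such column, return $\varepsilon^{(0,2k)}$.

We denote the returned value by $R_k(\theta)$.

## 4. Error of the ε-accelerated EM algorithm

Until Theorem 7, the model is affine. Write

$$\theta^{(0)}-\theta^*=\sum_{x\in\Lambda}v_x,\qquad Jv_x=xv_x,\quad v_x\neq0,$$

where $\Lambda\subset[0,1)$ is a set of distinct eigenvalues. The $v_x$ are orthogonal. Let $m$ be the number of nonzero elements of $\Lambda$. Put $\omega_t(x)=x^{2t}\|v_x\|^2$, with $0^0=1$. For $S\subset\Lambda$, define

$$V(S)=\prod_{\substack{x,x'\in S\\x<x'}}(x'-x)^4,\qquad \mu_t(S)=V(S)\prod_{x\in S}\omega_t(x),$$

and let

$$Z_n(t)=\sum_{|S|=n}\mu_t(S),\qquad Y_n(t)=\sum_{|S|=n}\mu_t(S)\prod_{x\in S}(1-x)^4 .$$

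These are partition functions of the β = 4 (symplectic) ensemble on $\Lambda$. Finally, write $e(t,k)=\|\varepsilon^{(t,2k)}-\theta^*\|$.

**Theorem 1.** *For $t\ge0$ and $0\le k\le m$, Eq. (1) defines $\varepsilon^{(t,2k)}$ without a division by zero. Moreover, $\varepsilon^{(t,2k)}-\theta^*=q_{t,k}(J)(\theta^{(t)}-\theta^*)$, where*

$$q_{t,k}(z)=\frac1{Y_k(t)}\sum_{|S|=k}\mu_t(S)\prod_{x\in S}(1-x)^2(z-x)^2,\tag{5}$$

*and*

$$e(t,k)^2=\frac{Z_{k+1}(t)}{Y_k(t)}.\tag{6}$$

**Proof.** See Appendix B.

Thus the algorithm averages over all ways of removing $k$ eigenvalues exactly. Since $q_{t,k}\ge0$, no eigencomponent of the error changes sign. The table ends at column $2m$, where $\varepsilon^{(t,2m)}=\theta^*$ for $t\ge1$.

Now we can show that the table is ordered.

**Theorem 2.** *Let $\Lambda\subset[0,b]$ with $b<1$. For all $t\ge0$,*

$$e(t,k+1)\le e(t+2,k)\quad(k<m),\qquad\quad e(t+1,k)\le b\,e(t,k)\quad(k\le m).\tag{7}$$

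*In particular, for $k\le m$,*

$$\|\varepsilon^{(t,2k)}-\theta^*\|\le\|\varepsilon^{(t+2,2k-2)}-\theta^*\|\le\dots\le\|\theta^{(t+2k)}-\theta^*\|.$$

**Proof.** See Appendix C.

So the highest available entry is the most accurate entry in the table, from any starting value. This depends on the scalar product, already for $k=1$.

**Theorem 3.** *Fix $I_c$, and let $\langle\cdot,\cdot\rangle'$ be a scalar product that is not a multiple of Eq. (3). Let $\chi>1$ be the ratio of the largest to the smallest value of $\|v\|'^2/\|v\|^2$. There are an affine model with complete-data information $I_c$ and a starting value for which $\dot\theta^{(0)}$, computed with $\langle\cdot,\cdot\rangle'$, satisfies*

$$\frac{\|\dot\theta^{(0)}-\theta^*\|}{\|\theta^{(2)}-\theta^*\|}\ge\frac{(\chi+1)^2}{4\chi}>1,\qquad\frac{\|\dot\theta^{(0)}-\theta^*\|'}{\|\theta^{(2)}-\theta^*\|'}=\frac{\chi+1}{2\sqrt\chi}>1 .$$

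**Proof.** See Appendix C.

Next we investigate how much is gained. The answer is expressed by the following constant.

**Definition 4.** For $k\ge1$ and $\kappa>1$, let

$$\frac1{W_k(\kappa)}=\min_{1\le y_0<\dots<y_k\le\kappa}\ \sum_{i=0}^kL_i^2,\qquad L_i=\prod_{j\ne i}\frac{y_j}{y_j-y_i}.$$

The $L_i$ are the values at $0$ of the Lagrange polynomials for the nodes $y_i$. By Lemma 9, this is a convex problem in the variables $\log y_i$, with a unique solution. The term $i=0$ alone shows that $W_k(\kappa)\le(1-1/\kappa)^{2k}<1$. For the original algorithm,

$$W_1(\kappa)=\frac{(\kappa-1)^2}{\kappa^2+1}.$$

**Theorem 5.** *Let $\Lambda\subset[a,b]$ with $0\le a<b<1$, and put $\kappa=(1-a)/(1-b)$. For $t\ge0$ and $1\le k\le m$,*

$$\|\varepsilon^{(t,2k)}-\theta^*\|\le W_k(\kappa)\,\|\theta^{(t)}-\theta^*\|.\tag{8}$$

*If $a>0$, then also*

$$\|\varepsilon^{(t,2k)}-\theta^*\|\le W_k(\kappa b/a)\,\|\theta^{(t+2k)}-\theta^*\|.\tag{9}$$

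*For every $a$, $b$ and $k$, each bound is attained in an affine model with $d=k+1$. In the extremal example for Eq. (8), $\varepsilon^{(0,2k)}-\theta^*=W_k(\kappa)(\theta^{(0)}-\theta^*)$.*

**Proof.** See Appendix C.

By the last statement, restarting from $\varepsilon^{(0,2k)}$ can reproduce the worst case in every cycle. So $W_k(\kappa)$ is also the exact worst-case factor per cycle of the restarted algorithm.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind, and put

$$\xi=\frac{\kappa+1}{\kappa-1},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 6.** *For all $k\ge1$ and $\kappa>1$,*

$$1\le W_k(\kappa)\,\frac{2k+1+U_{2k}(\xi)}{2k+2}\le1+\pi.\tag{10}$$

*For fixed $\kappa$ and $k\to\infty$,*

$$W_k(\kappa)\sim4k(1-\rho^2)\rho^{2k}.\tag{11}$$

**Proof.** See Appendix D.

Chebyshev extrapolation of the same iterates, which requires knowledge of $a$ and $b$, has the worst-case factor $1/T_{2k}(\xi)\sim2\rho^{2k}$. The worst case of the ε algorithm is therefore larger by a factor asymptotic to $2k(1-\rho^2)$.

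Finally, we drop the assumption (4).

**Theorem 7.** *Suppose that $M$ is differentiable at $\theta^*$, with Jacobian $J=I_c^{-1}I_m$ whose eigenvalues lie in $[a,b]$, where $0\le a<b<1$. Put $\kappa=(1-a)/(1-b)$ and fix $k\ge1$. For every sufficiently small $\eta>0$, depending only on $k$, $a$ and $b$, the cycle $R_k$ is defined near $\theta^*$, and*

$$\limsup_{\theta\to\theta^*}\frac{\|R_k(\theta)-\theta^*\|}{\|\theta-\theta^*\|}\le W_k(\kappa).$$

*If $a>0$, then also*

$$\limsup_{\theta\to\theta^*}\frac{\|R_k(\theta)-\theta^*\|}{\|M^{2k}(\theta)-\theta^*\|}\le W_k(\kappa b/a)<1 .$$

**Proof.** See Appendix E.

## 5. Examples

The examples below are exact calculations.

**Example 1** (*Regression with a missing response*). Consider a straight-line regression with unit variance and regressor values $3,3,-3,-3$, where the first response is missing. Then $I_c=\mathrm{diag}(4,36)$, and $J$ has eigenvalues $1/2$ and $0$. Table 1 compares the two scalar products for one starting value.

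Table 1. Errors in Example 1

| Estimate | Error vector | Squared error in the norm (3) |
|---|---|---|
| $\theta^{(0)}$ | $(33,21)$ | $20232$ |
| $\theta^{(1)}$ | $(24,8)$ | $4608$ |
| $\theta^{(2)}$ | $(12,4)$ | $1152$ |
| $\dot\theta^{(0)}$, Euclidean inverse | $(20/3,\,20)$ | $131200/9\approx14578$ |
| $\dot\theta^{(0)}$, information inverse | $(60/41,\,180/41)$ | $28800/41\approx702$ |

The Euclidean extrapolation is worse than $\theta^{(2)}$ in both norms. The last row agrees with Eq. (6), since $Z_2(0)=2073600$ and $Y_1(0)=2952$.

**Example 2** (*Contingency tables and normal data*). For the two nonlinear models studied by Kuroda and Sakakihara (2006), the scalar product is explicit. Up to the sample size, the squared norm of an increment $(u_{ij})$ of the cell probabilities $p_{ij}$ is $\sum u_{ij}^2/p_{ij}$. For an increment $(u,B)$ of a normal mean and covariance matrix $\Sigma$, it is

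$$u^T\Sigma^{-1}u+\tfrac12\operatorname{tr}\{(\Sigma^{-1}B)^2\}.$$

Evaluating these at the current parameter gives a valid $I_c(\theta)$ for Theorem 7.

**Example 3** (*Distance and likelihood*). Let $I_c=I$, $J=\mathrm{diag}(1-s,0)$ and $\theta^{(0)}-\theta^*=(1,s^2)$, where $0<s<1$. Then

$$\theta^{(2)}-\theta^*=(1-s)^2(1,0),\qquad\dot\theta^{(0)}-\theta^*=(1-s)^2(1/2,1/2).$$

In the regression model, the log-likelihood falls short of its maximum by $\frac12(\theta-\theta^*)^TI_o(\theta-\theta^*)$. For $s<1/3$, the accelerated value is closer to $\theta^*$ but has the smaller likelihood. Thus Theorem 2 orders distances and not likelihoods.

However, the proofs of Theorems 1, 2 and 5 use only that $J$ is self-adjoint, so they also apply to the scalar product of $I_o$. With that choice, Theorem 2 orders the likelihoods in the regression model.

## 6. Concluding remarks

For affine EM maps, the complete-data information turns the vector ε algorithm into a monotone method with an explicit error. Every additional iterate and every additional column is at least harmless, and the guaranteed gain is exactly the constant of Definition 4. Among scalar products chosen from the complete-data information alone, only its multiples give this guarantee.

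For nonlinear EM maps, our bounds are local and need positive definite observed information. We have not studied rounding errors or maxima on the boundary of the parameter space.

## Appendix A

Here we give two lemmas. The first uses the matrix representation of McLeod (1971). Its conclusion that $P^TP$ is scalar is familiar from Roberts (1990) and from the theory of Vahlen matrices (Ahlfors, 1985). We include a proof because we must also exclude breakdown.

Choose a linear map $\Gamma$ from $\mathbb R^d$ to real symmetric matrices such that

$$\Gamma(u)\Gamma(v)+\Gamma(v)\Gamma(u)=2\langle u,v\rangle I.$$

For example, send the $j$th vector of an orthonormal basis to the $d$-fold tensor product of $j-1$ copies of $\mathrm{diag}(1,-1)$, one copy of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and identity matrices of order two. Then $\Gamma([v]^{-1})=\Gamma(v)^{-1}$. For a matrix polynomial $F(z)$, put

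$$\mathcal L_t(F)=\sum_{x\in\Lambda}x^t\,\Gamma(v_x)F(x).$$

**Lemma 8.** *For $t\ge0$ and $0\le k\le m$, the entry $\varepsilon^{(t,2k)}$ is defined. There are a matrix polynomial $P$ of degree at most $k$ and a real polynomial $q$ such that $P(1)=I$, $P^TP=PP^T=qI$, and*

$$\mathcal L_t(gP)=g(1)\,\Gamma(\varepsilon^{(t,2k)}-\theta^*)\tag{12}$$

*for every real polynomial $g$ of degree at most $k$.*

**Proof.** *Solvability.* Let $n\le m$ and $j\in\{1,2\}$. Suppose that $F=\sum_{i<n}F_iz^i$ satisfies $\mathcal L_t((1-z)^jz^iF)=0$ for all $i<n$. Put $u=\sum_xv_x$, so that $\langle u,v_x\rangle=\|v_x\|^2$. Multiply the $i$th equation on the left by $F_i^T\Gamma(u)$, sum over $i$, and add the transpose. This gives

$$\sum_{x\in\Lambda}x^t(1-x)^j\|v_x\|^2F(x)^TF(x)=0 .$$

Hence $F$ vanishes at $m$ points, so $F=0$. This square linear system is therefore uniquely solvable for every right-hand side.

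Take $j=2$ and write $P_{t,k}=I+(z-1)F$. For $k\le m$, we obtain a unique $P_{t,k}$ of degree at most $k$ with $P_{t,k}(1)=I$ and

$$\mathcal L_t(gP_{t,k})=g(1)E_{t,k}\quad(\deg g\le k),\qquad E_{t,k}=\mathcal L_t(P_{t,k}).$$

Take $j=1$. For $k<m$, we obtain a unique $K_{t,k}$ of degree at most $k$ with

$$\mathcal L_t((z-1)gK_{t,k})=g(1)I\quad(\deg g\le k).$$

Set $K_{t,-1}=0$.

*The recursion.* For $k<m$, put $A=E_{t+1,k}-E_{t,k}$ and $B=E_{t,k+1}-E_{t+1,k}$. Then

$$\begin{aligned}zP_{t+1,k}-P_{t,k}&=(z-1)K_{t,k}A,&\qquad P_{t+1,k}-P_{t,k}&=(z-1)K_{t+1,k-1}A,\\P_{t,k+1}-zP_{t+1,k}&=(z-1)K_{t,k}B,&P_{t,k+1}-P_{t+1,k}&=(z-1)K_{t+1,k}B.\end{aligned}\tag{13}$$

Indeed, each left-hand side is divisible by $z-1$, and the quotient has at most the degree allowed for the corresponding $K$. Multiply the left-hand side by a test polynomial $g$ of at most that degree. Apply $\mathcal L_t$ to the two identities on the left and $\mathcal L_{t+1}$ to the two on the right. Since $\mathcal L_{t+1}(F)=\mathcal L_t(zF)$, the result is $g(1)A$ in the first row and $g(1)B$ in the second. Uniqueness now gives Eq. (13).

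Subtracting within each row, we have

$$P_{t+1,k}=(K_{t,k}-K_{t+1,k-1})A=(K_{t+1,k}-K_{t,k})B.\tag{14}$$

At $z=1$, the left-hand side is $I$. Thus all four factors are invertible there, and

$$K_{t,k}(1)=K_{t+1,k-1}(1)+A^{-1},\qquad E_{t,k+1}=E_{t+1,k}+\{K_{t+1,k}(1)-K_{t,k}(1)\}^{-1}.$$

This is Eq. (1), and $E_{t,0}=\Gamma(\theta^{(t)}-\theta^*)$. By induction, no zero vector is inverted, and

$$E_{t,k}=\Gamma(\varepsilon^{(t,2k)}-\theta^*),\qquad K_{t,k}(1)=\Gamma(\varepsilon^{(t,2k+1)}).$$

In particular, $A^{-1}$ and $B$ lie in $\Gamma(\mathbb R^d)$.

*The product $P^TP$.* Fix a real $z$. Call a pair $(P,K)$ of matrices admissible if $P^TP$ and $K^TK$ are scalar matrices and $P^TK\in\Gamma(\mathbb R^d)$. This condition is symmetric in $P$ and $K$. By the anticommutation rule, it is preserved when $P$ is replaced by $\alpha P+K\Gamma(v)$ with $\alpha$ real.

The pair $(P_{t,0},K_{t,-1})=(I,0)$ is admissible for all $t$. If $(P_{t+1,k},K_{t+1,k-1})$ is admissible, so is $(P_{t+1,k},K_{t,k})$ by Eq. (14). Then $(P_{t,k+1},K_{t,k})$ is admissible by Eq. (13). By induction on $k$, the matrix $P_{t,k}^TP_{t,k}$ is scalar. Since the matrices are square, it equals $P_{t,k}P_{t,k}^T$. □

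**Lemma 9.** *The minimum in Definition 4 is attained at a unique point, which has $y_0=1$ and $y_k=\kappa$. Furthermore, let $p$ be a polynomial of degree $k$ with $p(0)=1$ and $k$ simple zeros in $(1,\kappa)$. Let $m_0,\dots,m_k$ be the values of $|p|$ at $1$, at its $k-1$ critical points, and at $\kappa$, in increasing order of the points. Then*

$$W_k(\kappa)\le\sum_{i=0}^km_i^2 .$$

**Proof.** With $s_i=\log y_i$, we have

$$\log|L_i|=-\sum_{j\ne i}\log|1-e^{s_i-s_j}|.$$

The function $-\log|1-e^s|$ is strictly convex on each side of $0$. Hence $|L_i|$ and $L_i^2$ are convex on the convex set $0\le s_0<\dots<s_k\le\log\kappa$.

The sum $\sum L_i^2$ tends to infinity when two nodes merge, so its minimum is attained. The sum is unchanged by scaling the nodes, and it decreases when all nodes are shifted toward $0$. So a minimizer has $y_0=1$ and $y_k=\kappa$. For fixed $s_0$, the term $L_0^2$ is strictly convex, which gives uniqueness.

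For the inequality, consider $\Psi=\sum m_i|L_i|$. The sign of $L_i$ is $(-1)^i$, so $\Psi$ is the value at $0$ of the polynomial interpolating the values $(-1)^im_i$ at the nodes $y_i$. At the nodes named in the lemma, this polynomial is $p$. There $\Psi=1$, and differentiating the interpolation conditions gives

$$\partial\Psi/\partial y_j=-p'(y_j)L_j.$$

This derivative is zero for $0<j<k$, positive for $j=0$ and negative for $j=k$. By convexity, these nodes minimize $\Psi$. Thus, for all nodes,

$$1\le\Psi^2\le\sum m_i^2\sum L_i^2.\qquad\square$$

## Appendix B

**Proof of Theorem 1.** Take $P$ and $q$ from Lemma 8. Apply Eq. (12) to each power of $z$, multiply on the right by the corresponding coefficient of $P^T$, and sum. This gives

$$\Gamma(\varepsilon^{(t,2k)}-\theta^*)=\mathcal L_t(PP^T)=\mathcal L_t(qI).$$

Therefore

$$\varepsilon^{(t,2k)}-\theta^*=q(J)(\theta^{(t)}-\theta^*),\qquad e(t,k)^2=\sum_x\omega_t(x)q(x)^2,$$

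where $\deg q\le2k$ and $q(1)=1$. It remains to identify $q$.

*Skew-orthogonality.* Put

$$N(z)=\sum_x\frac{x^t(1-x)\Gamma(v_x)P(x)}{z-x},\qquad G(z)=\sum_x\frac{x^t(1-x)q(x)\Gamma(v_x)}{z-x}.$$

By Eq. (12), $\mathcal L_t((1-z)gP)=0$ whenever $\deg g<k$. It follows that $N(z)=O(z^{-k-1})$ at infinity. It also follows that $NP^T=G$, because $\{P(z)^T-P(x)^T\}/(z-x)$ has degree less than $k$ in $x$. Thus $GG^T=qNN^T$. Since the $v_x$ are orthogonal,

$$N(z)N(z)^T=\frac1{q(z)}\sum_x\frac{\omega_t(x)(1-x)^2q(x)^2}{(z-x)^2}\,I .$$

Let $\deg h\le2k$. The rational function $hNN^T$ is $O(z^{-2})$ and has poles only in $\Lambda$, so its residues sum to zero. If $q(x)\neq0$, the residue at $x$ is $\omega_t(x)(1-x)^2(qh'-q'h)(x)I$. If $q(x)=0$, then $P(x)=0$. In that case $N$ is regular at $x$ and $q'(x)=0$, so the same expression holds. We obtain

$$\sum_x\omega_t(x)(1-x)^2(qh'-q'h)(x)=0\qquad(\deg h\le2k).\tag{15}$$

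*Solving Eq. (15).* This step is a form of the Pfaffian identity of de Bruijn (1955). Compare the formula for skew-orthogonal polynomials in Eynard (2001).

On the space of real polynomials of degree at most $2k+1$, define $\delta_x(f)=f(x)$, $\delta_x'(f)=f'(x)$ and the 2-form

$$\Omega=\sum_x\omega_t(x)\,\delta_x\wedge\delta_x'.$$

Let $F=(1-z)q$. Eq. (15) says that $\Omega(F,g)=0$ whenever $g(1)=0$. Also $\Omega(F,q)=\sum_x\omega_t(x)q(x)^2=e(t,k)^2$. Writing $\iota_F$ for contraction with $F$, we have

$$\iota_F\Omega=e(t,k)^2\,\delta_1.\tag{16}$$

Let $\mathrm{vol}$ be the top-degree form with value $1$ on the monomial basis, and put $\sigma_S=\bigwedge_{x\in S}(\delta_x\wedge\delta_x')$. The confluent Vandermonde determinant gives $\sigma_S=V(S)\,\mathrm{vol}$ for $|S|=k+1$. For $|S|=k$, it gives

$$\delta_z\wedge\delta_1\wedge\sigma_S=(1-z)V(S)\prod_{x\in S}(z-x)^2(1-x)^2\ \mathrm{vol}.$$

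In particular, $\Omega^{k+1}/(k+1)!=Z_{k+1}(t)\,\mathrm{vol}$. Contracting with $F$ and using Eq. (16), we get

$$Z_{k+1}(t)\,\iota_F\mathrm{vol}=e(t,k)^2\,\delta_1\wedge\sum_{|S|=k}\sigma_S\prod_{x\in S}\omega_t(x).$$

Take the exterior product with $\delta_z$ on the left. Since $\delta_z\wedge\iota_F\mathrm{vol}=F(z)\,\mathrm{vol}$, cancelling $1-z$ gives

$$Z_{k+1}(t)\,q(z)=e(t,k)^2\,Y_k(t)\,q_{t,k}(z).$$

Here $Y_k(t)>0$ because $k\le m$. Setting $z=1$ proves Eq. (6).

If $Z_{k+1}(t)>0$, it follows that $q=q_{t,k}$. Otherwise $e(t,k)=0$, and exactly $k$ points have $\omega_t(x)>0$. The polynomial $q_{t,k}$ vanishes at all of them, so the stated error formula holds in this case too. □

## Appendix C

**Proof of Theorem 2.** We use the four functions theorem of Ahlswede and Daykin (1978). It states that if nonnegative functions on a finite distributive lattice satisfy

$$f_1(X)f_2(X')\le f_3(X\vee X')f_4(X\wedge X')\quad\text{for all }X,X',\tag{17}$$

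then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Our lattices are powers of $\Lambda\cup\{0,1\}$ with the coordinatewise order. Write $\omega=\omega_t$, extended by zero outside $\Lambda$. Put $V_+(X)=\prod_{i<j}(x_j-x_i)_+^4$, where $s_+=\max(s,0)$. We need the standard inequality

$$V_+(X)V_+(X')\le V_+(X\vee X')V_+(X\wedge X').\tag{18}$$

It holds factor by factor. Indeed, for $x\le x'<y\le y'$,

$$(y-x)(y'-x')-(y'-x)(y-x')=(x'-x)(y'-y)\ge0,$$

and in the other configurations the inequality for one factor is trivial.

For the first part of Eq. (7), let $X=(x_0,\dots,x_{k+1})$ and define

$$\begin{aligned}f_1&=V_+\prod_{i=0}^{k+1}\omega(x_i),&\qquad f_2&=V_+\,\mathbf 1_{\{x_0=0,\ x_{k+1}=1\}}\prod_{i=1}^k\omega(x_i),\\f_3&=V_+\,\mathbf 1_{\{x_{k+1}=1\}}\prod_{i=0}^k\omega(x_i),&f_4&=V_+\,\mathbf 1_{\{x_0=0\}}\prod_{i=1}^{k+1}\omega(x_i).\end{aligned}$$

When $f_2(X')\neq0$, the same weights $\omega$ occur on both sides of Eq. (17). So Eq. (17) follows from Eq. (18).

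A node fixed at $1$ contributes the factor $\prod(1-x)^4$. A node fixed at $0$ contributes $\prod x^4$, which replaces $t$ by $t+2$. Hence

$$Z_{k+2}(t)\,Y_k(t+2)\le Y_{k+1}(t)\,Z_{k+1}(t+2).$$

By Eq. (6), this is $e(t,k+1)\le e(t+2,k)$.

For the second part, let $X=(x_0,\dots,x_k)$ and define

$$\begin{aligned}f_1&=V_+\prod_{i\le k}x_i^2\omega(x_i),&\qquad f_2&=V_+\,\mathbf 1_{\{x_k=1\}}\prod_{i<k}\omega(x_i),\\f_3&=f_2\prod_{i<k}x_i^2,&f_4&=b^2\,V_+\prod_{i\le k}\omega(x_i).\end{aligned}$$

Eq. (17) holds because $x_i\le x_i\vee x_i'$, and because $x_k\le b$ whenever $f_1(X)\ne0$. We obtain

$$Z_{k+1}(t+1)\,Y_k(t)\le b^2\,Y_k(t+1)\,Z_{k+1}(t),$$

which is $e(t+1,k)\le b\,e(t,k)$. □

**Proof of Theorem 3.** Rescale $\langle\cdot,\cdot\rangle'$ so that the extreme values of $\|v\|'^2/\|v\|^2$ are $\chi$ and $1$. Take unit vectors $w_1,w_2$ attaining them. These are orthogonal for both scalar products.

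Put $u_1=w_2+w_1$, $u_2=w_2-w_1$ and $c=(\chi-1)/(\chi+1)$. Then

$$\langle u_1,u_2\rangle=0,\qquad\|u_1\|'^2=\|u_2\|'^2=\chi+1,\qquad\langle u_1,u_2\rangle'=-c(\chi+1).$$

Let $Ju_1=u_1/2$, and let $J$ vanish on the orthogonal complement of $u_1$ for Eq. (3). By Section 3, this is an affine model with information $I_c$.

Start from $\theta^{(0)}-\theta^*=u_1+u_2/(4c)$. Then $r_0=-u_1/2-u_2/(4c)$ and $r_1=-u_1/4$. By Eq. (2), the component with eigenvalue $x$ is multiplied by $\|xr_0-r_1\|'^2/\|r_0-r_1\|'^2$. This gives

$$\dot\theta^{(0)}-\theta^*=\frac{u_1+cu_2}{4(1-c^2)},\qquad\theta^{(2)}-\theta^*=\frac{u_1}4 .$$

The ratio of the norms is at least $1/(1-c^2)$ for $\|\cdot\|$, and equals $(1-c^2)^{-1/2}$ for $\|\cdot\|'$. Finally, $1-c^2=4\chi/(\chi+1)^2$. □

**Proof of Theorem 5.** For a set $X\subset[a,b]$ with $k+1$ elements and $x\in X$, put

$$\ell_{X,x}=\prod_{x'\in X\setminus\{x\}}\frac{1-x'}{x-x'}.$$

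In Eq. (5) with $z=x$, only sets $S$ not containing $x$ contribute. Writing $X=S\cup\{x\}$, we have

$$\omega_t(x)\,q_{t,k}(x)=\frac1{Y_k(t)}\sum_{\substack{X\subset\Lambda,\ X\ni x\\|X|=k+1}}\mu_t(X)\,\ell_{X,x}^2.\tag{19}$$

Let $h>0$ on $[a,b]$, and let $c_h$ be the infimum of $\sum_{x\in X}\ell_{X,x}^2h(x)$ over all $X\subset[a,b]$ with $|X|=k+1$. Multiply Eq. (19) by $h(x)$ and sum over $x$. By Eq. (6),

$$\left\langle\varepsilon^{(t,2k)}-\theta^*,\ h(J)(\theta^{(t)}-\theta^*)\right\rangle\ge c_h\frac{Z_{k+1}(t)}{Y_k(t)}=c_h\,e(t,k)^2 .$$

The Cauchy–Schwarz inequality then gives

$$e(t,k)\le c_h^{-1}\,\|h(J)(\theta^{(t)}-\theta^*)\|.$$

For $h=1$, take the nodes $y=(1-x)/(1-b)\in[1,\kappa]$. The numbers $\ell_{X,x}$ are then the $L_i$, so $c_h^{-1}=W_k(\kappa)$. This proves Eq. (8).

For $h=x^{2k}$ and $a>0$, take the nodes $y=(1/x-1)/(1/b-1)\in[1,\kappa b/a]$. The numbers $x^k\ell_{X,x}$ are then the $L_i$, so $c_h^{-1}=W_k(\kappa b/a)$. This proves Eq. (9).

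In either case, let $X$ attain $c_h$. Choose a model with $\Lambda=X$ and $\|v_x\|^2=\ell_{X,x}^2/h(x)$, so that $m\ge k$. By Eq. (19), $q_{0,k}(x)=c\,h(x)$ on $X$, where $c=Z_{k+1}(0)/Y_k(0)$. Eq. (6) gives $c=e(0,k)^2=c^2c_h$. Thus

$$\varepsilon^{(0,2k)}-\theta^*=c_h^{-1}h(J)(\theta^{(0)}-\theta^*).\qquad\square$$

## Appendix D

**Proof of Theorem 6.** Use the variable $u=(\kappa+1-2y)/(\kappa-1)$. It maps $[1,\kappa]$ onto $[-1,1]$ and $0$ to $\xi=(\rho+\rho^{-1})/2$. The $L_i$ are then the values of the Lagrange polynomials at $\xi$. Put

$$p(u)=1+2\sum_{j=1}^kT_j(\xi)T_j(u),\qquad C=p(\xi)=\frac{2k+1+U_{2k}(\xi)}2,\qquad f(\varphi)=p(\cos\varphi).$$

By orthogonality, $\int_0^\pi f^2=\pi C$.

*Proof of (10).* Take as nodes the zeros $u_i$ of $T_{k+1}$. Discrete orthogonality gives $L_i=p(u_i)/(k+1)$ and $\sum L_i^2=C/(k+1)$. Hence $W_k\ge(k+1)/C$, which is the lower bound.

The Christoffel–Darboux formula gives

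$$(\xi-u)p(u)=T_{k+1}(\xi)T_k(u)-T_k(\xi)T_{k+1}(u).$$

So $p$ alternates in sign at the $u_i$ and has $k$ simple zeros in $(-1,1)$. Let $m_0,\dots,m_k$ be the values of $|p|$ at the endpoints and the critical points, in order. Lemma 9 gives

$$W_k\le C^{-2}\sum m_i^2.\tag{20}$$

The total variation of $f^2$ on $[0,\pi]$ is $2\sum m_i^2-m_0^2-m_k^2$. It also equals $2\int_0^\pi|ff'|$, which is at most $2\pi kC$ because $\int_0^\pi f'^2\le k^2\int_0^\pi f^2$.

Next, $f=\sum_{|j|\le k}T_{|j|}(\xi)e^{\mathrm ij\varphi}$. So $(m_0^2+m_k^2)/2$ is the square of the sum of the even-indexed coefficients plus the square of the sum of the odd-indexed ones. Each sum has at most $k+1$ terms, so this is at most $(k+1)C$.

Therefore $\sum m_i^2\le(\pi k+k+1)C$, and Eq. (20) gives the upper bound.

*Proof of (11).* Fix $\rho$, and let

$$D(\varphi)=\sum_{j=-k}^k\rho^{-j}e^{\mathrm ij\varphi}=\rho^{-k}e^{\mathrm ik\varphi}\,\frac{1-(\rho e^{-\mathrm i\varphi})^{2k+1}}{1-\rho e^{-\mathrm i\varphi}}=|D|e^{\mathrm i\psi}.$$

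Then $f=\operatorname{Re}D$. Put $g(\varphi)=|1-\rho e^{\mathrm i\varphi}|^{-2}$, whose mean on $[0,\pi]$ is $1/(1-\rho^2)$. The continuous phase satisfies $\psi(0)=0$ and $\psi(\pi)=k\pi$. Uniformly on $[0,\pi]$,

$$\psi=k\varphi+O(1),\qquad\psi'=k+O(1),\qquad|D|^2=\{1+o(1)\}\rho^{-2k}g .$$

For large $k$, the zeros of $f$ are the points where $\psi$ is an odd multiple of $\pi/2$. So $m_i$ is attained at $\varphi=i\pi/k+O(1/k)$. A Riemann sum gives

$$\sum m_i^2\le\{1+o(1)\}\frac{k\rho^{-2k}}{1-\rho^2}.$$

Since $C\sim\rho^{-2k}/\{2(1-\rho^2)\}$, Eq. (20) yields $W_k\le\{1+o(1)\}\,4k(1-\rho^2)\rho^{2k}$.

For the reverse inequality, consider the polynomial of degree $k+1$

$$Q(u)=(1-u^2)\sum_{j=1}^k(\rho^{-j}-\rho^j)U_{j-1}(u),$$

which satisfies $Q(\cos\varphi)=\sin\varphi\,\operatorname{Im}D(\varphi)$. For large $k$, its zeros are $u_i=\cos\varphi_i$, where $\psi(\varphi_i)=i\pi$ and $0\le i\le k$. We take these as nodes.

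At an interior node, $|Q'(u_i)|=|D(\varphi_i)|\psi'(\varphi_i)$. At the two endpoints it is twice this. Moreover,

$$|Q(\xi)|=\frac{\rho^{-1}-\rho}4\sum_{j=1}^k(\rho^{-j}-\rho^j)^2\sim\frac{\rho^{-2k-1}}4,\qquad\xi-u_i=\frac1{2\rho\,g(\varphi_i)}.$$

Thus, uniformly in $i$,

$$L_i^2=\frac{Q(\xi)^2}{(\xi-u_i)^2Q'(u_i)^2}\le\{1+o(1)\}\frac{\rho^{-2k}g(\varphi_i)}{4k^2}.$$

Since $\varphi_i=i\pi/k+O(1/k)$, summing gives

$$\frac1{W_k}\le\{1+o(1)\}\frac{\rho^{-2k}}{4k(1-\rho^2)}.\qquad\square$$

## Appendix E

**Proof of Theorem 7.** Take $\eta\le(1-b)W_k(\kappa)$. If $a>0$, also require $\eta\le(1-b)a^{2k}W_k(\kappa b/a)$.

It suffices to show that every sequence $\theta_n\to\theta^*$ with $\theta_n\ne\theta^*$ has a subsequence along which the cycle is defined and the bounds hold in the limit. Put $s_n=\|\theta_n-\theta^*\|$, and pass to a subsequence with $(\theta_n-\theta^*)/s_n\to u$. Then

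$$\{M^t(\theta_n)-\theta^*\}/s_n\to J^tu\qquad(0\le t\le2k),$$

and the scalar products converge to Eq. (3). The cycle commutes with translation and scaling. We therefore compare the rescaled tables with the table of the affine sequence $J^tu$, to which $m$ and $e(t,j)$ now refer.

Suppose that $j<k$ and $j\le m$, and that the columns up to $2j$ are defined for large $n$ and converge to the affine ones. This holds for $j=0$. The last two entries of column $2j$ have indices $t=2k-2j-1\ge1$ and $t+1$. Pass to a subsequence on which the stopping test at this column has a constant outcome.

If the cycle stops, then in the limit

$$e(t,j)-e(t+1,j)\le\eta\|(I-J)u\|\le\eta.$$

By Eq. (7), the limiting error $e(t+1,j)$ is at most $\eta/(1-b)$. Since $\|J^{2k}u\|\ge a^{2k}$, both bounds follow from the choice of $\eta$.

If the cycle does not stop, the two limiting entries differ in norm by at least $\eta\|(I-J)u\|>0$. Hence $j<m$, because for $j=m$ both would be zero by Eq. (6). By Theorem 1, the next two affine columns are defined. By continuity, the next two columns of the rescaled tables are defined for large $n$ and converge to them.

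If column $2k$ is reached, the limiting error is $e(0,k)$, and Theorem 5 gives both bounds. □
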